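# Limits of Reinforcement Learning When Sensor and Actuator Clocks Are Both Offset

Claude

*Autonomous unpublished manuscript*

***Abstract*— Off-policy reinforcement learning (RL) is known to tolerate a small offset between the sensor and actuator clocks. We ask what accuracy any learner can reach when each clock may also deviate from physical time. The plant is control-affine, has at least two states and a nonvanishing input matrix, and is known only to be close, with $s\ge2$ derivatives, to a smooth nominal plant with a smooth, nondegenerate value function. The clocks preserve order, and the better one has a small error bound $\Delta$. The learner designs any finite number of noise-free experiments of duration at most $H$. For fixed $H$, the minimax error of the learned policy has order $\Delta^{1-1/s}$. It vanishes as $H\to\infty$ if the input vector fields are bracket generating. Near a fully actuated manipulator, it has order $(\Delta/H)^{1-1/s}+\Delta^{1-1/(s+1)}$. The second term is a floor that no amount of data removes, even if the two clocks agree perfectly.**

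## I. Introduction

A cyber-physical system learns from time-stamped data, and its stamps come from imperfect clocks. Fotiadis, Kanellopoulos, Vamvoudakis and Hugues [1] studied the consequences for the off-policy policy iteration of [2]. Under excitation and Lipschitz conditions, their theorem gives any desired accuracy once the sensor-actuator mismatch is small enough and the approximator is rich enough. It does not say how small the mismatch must be, or whether another learner could do better.

In [1], one of the two recorded signals is always stamped in the time that governs the plant. We show that this feature is decisive. With one exact clock, designed experiments give arbitrary accuracy whatever the mismatch. With neither clock exact, an offset that depends on the state can make two plants produce identical data in every experiment. Our lower bounds concern this second situation, which extends the model of [1].

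*Related Work:* The closest results are [1] and its sequel [3], which gives guarantees of the same epsilon-delta type for zero-sum games with offsets and quantization. Quantitative guarantees for policy iteration cover errors in the iteration [4] and discrete sampling [5]. Clock offsets in stabilization are studied in [6], and optimal control of known plants under noisy time in [7]. Lower bounds for learning dynamics or controllers [8], [9] rest on noise or sparse sampling, both absent here. We know of no earlier minimax rate for learning nonlinear optimal control under bounded clock errors.

Several of our tools are classical. State-dependent time scaling appears in [10]. Recognizing a total derivative from its integrals over closed orbits is the idea of Livšic theory [11]. Reducing minimax error to indistinguishable pairs is standard in optimal recovery [12].

*Contributions:* First, we find the optimal dependence of the value and policy errors on the clock error, for experiments of fixed duration. Second, we show that a first integral of the input fields creates an error floor for all durations, under a nondegeneracy condition. Third, we prove matching bounds in both clock error and duration for bracket-generating plants and for manipulators. Table I lists the rates.

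TABLE I. MINIMAX ERRORS, UP TO CONSTANTS, IN THE SETTING OF SECTION II.

| Nominal plant | Value | Policy |
|---|---|---|
| Any, with $H$ fixed | $\Delta$ | $\Delta^{1-1/s}$ |
| Bracket generating | $\Delta/H$ | $(\Delta/H)^{1-1/s}$ |
| Manipulator | $\Delta$ | $(\Delta/H)^{1-1/s}+\Delta^{1-1/(s+1)}$ |
| Chain of $n\ge4$ integrators (Section IV-B) | $\Delta$ | at least $\Delta^{1-1/(s+1/(n-2))}$ |

*Notation:* We write $\|\cdot\|_S$ for the supremum norm on a set $S$, and $\|\cdot\|_k$ for the $W^{k,\infty}$ norm on a function's domain. Also, $|u|_R^2=u^{\mathrm T}Ru$ and $L_by=\nabla y^{\mathrm T}b$. The symbol $\asymp$ means equality up to constant factors. We fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

## II. Problem Formulation and Preliminaries

### A. Plants and Optimal Control

Let $X\subset\mathbb R^n$, $n\ge2$, be compact and convex, with the origin in its interior. A plant $P=(f,g)$ on $X$, with $f(0)=0$, evolves as

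$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m. \tag{1}$$

For a known function $Q$ and a known matrix $R\succ0$, the cost of a policy is

$$J_P(x(0),\mu)=\int_0^\infty\big(Q(x)+|\mu(x)|_R^2\big)\,dt. \tag{2}$$

It is taken to be infinite unless the state stays in $X$ and tends to the origin. Let $V_P$ and $\mu_P$ be the optimal value and policy. With $G=gR^{-1}g^{\mathrm T}$, the Hamilton-Jacobi-Bellman equation and its policy are

$$\nabla V^{\mathrm T}f-\tfrac14\nabla V^{\mathrm T}G\nabla V+Q=0,\qquad \mu=-\tfrac12R^{-1}g^{\mathrm T}\nabla V. \tag{3}$$

**Assumption 1.** The nominal plant $P_0=(f_0,g_0)$ and $Q$ are smooth, $g_0\ne0$ throughout $X$, $Q(0)=0$, and $Q(x)\ge c|x|^2$ for some $c>0$. For $P_0$, equation (3) has a smooth positive definite solution $V_0$ on an open neighborhood $O\subset X$ of the origin. For some $\ell>0$, the set $D=\{x\in O:V_0\le2\ell\}$ is compact. □

The conditions on $V_0$ hold for small $\ell$ whenever the linearization is stabilizable [13], [14]. Let $\mu_0$ be the policy of $V_0$, and put $F_0=f_0+g_0\mu_0$. We measure errors on $\Omega=\{x\in O:V_0\le\ell\}$.

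Fix an integer $s\ge2$. The learner knows only that the plant belongs to

$$\mathcal P=\{P:\ f(0)=0,\ \|P-P_0\|_s\le\rho\}.$$

Throughout, Assumption 1 holds, and $\rho>0$ is fixed and sufficiently small. The next lemma collects standard facts.

**Lemma 1.** *For each $P\in\mathcal P$, equation (3) has a solution $V$ on $D$ with $V(0)=0$, $\nabla V(0)=0$ and $\|V-V_0\|_s\le\omega(\rho)$, where $\omega(\rho)\to0$ as $\rho\to0$. On $\Omega$, $(V,\mu)=(V_P,\mu_P)$. The map $P\mapsto(V_P,\mu_P)$ on $\mathcal P$ is continuous from $C^1(X)$ to $C(\Omega)$.*

*Proof.* Along $F_0$ we have $\dot V_0\le-Q$. Integrating over unit time gives $V_0\ge c|x|^2$. Hence the origin is exponentially stable, and the Jacobian $F_0'(0)$ is Hurwitz.

Consider the Hamiltonian vector field of $p^{\mathrm T}f-\frac14p^{\mathrm T}Gp+Q$. For $P_0$, the graph of $\nabla V_0$ carries the flow of $F_0$. Since a Hamiltonian spectrum is symmetric, the origin is hyperbolic, and the graph over a neighborhood of $D$ is part of its $n$-dimensional stable manifold.

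Compact parts of the stable manifold of a hyperbolic equilibrium depend continuously on the vector field in the $C^k$ topology, $k\ge1$ [15, Ch. 2]. Take $k=s-1$. For smooth $P$, we obtain a graph over $D$, through the origin, that is $C^{s-1}$-close to that of $\nabla V_0$. It is Lagrangian and has zero energy [14]. The flow of $F_0$ contracts $D$, so this graph is the gradient of a solution of (3). General $P$ follow by mollification, correction of $f(0)$, and the Arzelà-Ascoli theorem.

Along any trajectory in $D$,

$$Q+|u|_R^2+\dot V=|u-\mu(x)|_R^2. \tag{4}$$

For small $\rho$, $V_0$ remains a strict Lyapunov function under $\mu$. Thus $\mu$ is optimal among trajectories in $D$. A trajectory that leaves $D$ and returns to the origin costs at least $2\ell-\omega(\rho)$, which exceeds $V$ on $\Omega$. This proves optimality. The same argument applies to every $C^1$ limit of these solutions, which gives continuity. ■

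### B. Clocks and Learners

The sensor and actuator clocks are increasing homeomorphisms $\theta_x,\theta_u$ of $\mathbb R$ with

$$|\theta_x(t)-t|\le\Delta_x,\qquad|\theta_u(t)-t|\le\Delta_u,\qquad\Delta:=\min\{\Delta_x,\Delta_u\}. \tag{5}$$

The *record* of an experiment is the pair $(x\circ\theta_x^{-1},u\circ\theta_u^{-1})$, including the final clock readings. The two perceptions in [1, Table I] correspond to $\Delta_x=0$ and to $\Delta_u=0$. As in [1], the offsets corrupt the stamps and do not delay the feedback loop.

In an experiment, the learner chooses $x(0)\in\operatorname{int}X$ and any causal rule that produces a bounded input from the record so far. The experiment ends when the rule stops it, the state reaches $\partial X$, or the better clock reads $H$. The clocks may change between experiments.

After finitely many adaptively chosen experiments, the learner returns $\hat V$ and a Lipschitz policy $\hat\mu$. The minimax errors $E_V$, $E_\mu$ and $E_J$ are the infima over learners of the suprema, over plants and clocks, of

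$$\|\hat V-V_P\|_\Omega,\qquad\|\hat\mu-\mu_P\|_\Omega,\qquad\int_\Omega\big(J_P(x,\hat\mu)-V_P(x)\big)\,dx.$$

All results hold for $H\ge1$ and $\Delta\le\Delta_0$, with $\Delta_0\le\frac18$ sufficiently small. The positive constants $c,C,\Delta_0$ may depend on the nominal data, $s$ and $\rho$, but not on $\Delta_x,\Delta_u$ or $H$. Constants in $O(\cdot)$ are also independent of $\rho$. We abbreviate

$$\eta=\Delta/H,\qquad\varepsilon=\Delta^{s/(s+1)}.$$

We will use the following Landau-Kolmogorov inequality on $[0,r]$, for $k\ge2$:

$$|\zeta'(0)|\le C\big(r^{-1}\sup|\zeta-\zeta(0)|+r^{k-1}\sup|\zeta^{(k)}|\big). \tag{6}$$

It follows from Taylor's formula and the equivalence of norms on polynomials of degree below $k$.

## III. Main Results

### A. Time-Scaled Plants

For a function $a>-1$ on $X$, let $P^a=P/(1+a)$. This plant has the same paths as $P$. A path that takes time $T$ under $P$ takes time $T+\int_0^Ta\,dt$ under $P^a$.

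Suppose that $P,P^a\in\mathcal P$, and let $(V,\mu)$ and $(V^a,\mu^a)$ be their solutions from Lemma 1. Put $W=V^a-V$ and

$$F=f+g\mu-\tfrac14G\nabla W,\qquad\kappa=Q+\frac{(\nabla V^a)^{\mathrm T}G\nabla V^a}{4(1+a)}.$$

Let $\varphi_t$ be the flow of $F$, whose orbits are trajectories of $P$. Define $A(t,x)=\int_0^ta(\varphi_\tau x)\,d\tau$.

**Lemma 2.** *We have $\|a\|_s=O(\rho)$. As $\rho\to0$, $F$ and $\kappa$ tend to $F_0$ and $\kappa_0=Q+|\mu_0|_R^2$ in Lipschitz norm, uniformly over the pair of plants. The function $V_0$ decreases along $F$, and on $D$,*

$$|\varphi_tx-\varphi_tx'|\le Ce^{-ct}|x-x'|,\qquad\Big|\frac d{dt}\kappa(\varphi_tx)\Big|\le Ce^{-ct}, \tag{7}$$

$$W(x)=\int_0^\infty(a\kappa)(\varphi_tx)\,dt=-\int_0^\infty A(t,x)\frac d{dt}\kappa(\varphi_tx)\,dt, \tag{8}$$

$$(1+a)(\mu-\mu^a)=a\mu+\tfrac12R^{-1}g^{\mathrm T}\nabla W. \tag{9}$$

*Proof.* With $g^a=g/(1+a)$ and the Frobenius inner product, $a=\langle g-g^a,g^a\rangle/|g^a|^2$. This bounds $a$, and Lemma 1 gives the convergence of $F$ and $\kappa$.

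Since $F(0)=0$, the function $V_0$ decreases exponentially along $F$. Trajectories therefore reach any fixed neighborhood of the origin in bounded time, during which Gronwall's inequality applies. Near the origin, the flow contracts a quadratic norm adapted to $F_0'(0)$. This proves the first bound in (7). The second follows because $\kappa$ and $F$ are Lipschitz.

Multiply (3) for $P^a$ by $1+a$, and subtract (3) for $P$. The result is $L_FW+a\kappa=0$. Integration along the flow, followed by integration by parts, gives (8). Identity (9) follows from the policy formula in (3). ■

In particular, we may assume $|a|\le\frac12$. The next lemma shows when a clock can conceal the scaling.

**Lemma 3.** *Suppose that $P_0^a\in\mathcal P$ and that*

$$\Big|\int_0^Ta(z(\sigma))\,d\sigma\Big|\le\Delta \tag{10}$$

*for every trajectory $z$ of $P_0$ in $X$ with $T\le H$. In every experiment, there are equal clocks $\theta_x=\theta_u$ satisfying (5) under which $P_0^a$ produces the record of $P_0$ with exact clocks. Consequently,*

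$$E_V\ge\tfrac12\|W\|_\Omega,\qquad E_\mu\ge\tfrac12\|\mu^a-\mu_0\|_\Omega. \tag{11}$$

*Proof.* Let $(z,w)$ be the state and input of $P_0$ with exact clocks. Let $\theta$ be the inverse of $\sigma\mapsto\sigma+\int_0^\sigma a(z)$, extended with slope one. By (10), $|\theta(t)-t|\le\Delta$.

The pair $(z\circ\theta,w\circ\theta)$ is a trajectory of $P_0^a$. When both clocks equal $\theta$, its record is $(z,w)$ at every stage, so it obeys the learner's rule. By induction over experiments, the learner returns the same answer for both plants. The triangle inequality gives (11). ■

### B. Learning Scheme

Conversely, time scalings are the only ambiguity that the learner cannot resolve.

**Definition 1.** Plants $P,P'\in\mathcal P$ are *confusable* if $P'=P^a$ and

$$\Big|\int_0^Ta(x(t))\,dt\Big|\le2\Delta \tag{12}$$

for every trajectory of $P$ in $\operatorname{int}X$ with bounded input and $T\le H/2$. □

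The learner uses experiments that switch on distance. It holds an input $u_1$ until the state has travelled a prescribed arc length, then does the same with $u_2$, and so on, for finitely many steps. It returns the value and policy of any plant in $\mathcal P$ consistent with all the records.

**Lemma 4.** *The errors $E_V$ and $E_\mu$ are at most the suprema, over confusable pairs, of $\|V_P-V_{P'}\|_\Omega$ and $\|\mu_P-\mu_{P'}\|_\Omega$, respectively.*

*Proof.* Let $P,P'$ be a pair that is not confusable. We find an experiment that separates $C^1$ neighborhoods of the two plants, for all clocks.

Suppose first that, at some interior state and some input, their velocities are nonzero and have different directions. A short hold then gives paths with different initial directions. This persists for nearby plants.

Otherwise, fix an interior state and put $Z=[f\ g]$ and $Z'=[f'\ g']$. The vectors $Zz$ and $Z'z$ are linearly dependent for $z=(1,u)$, and hence for all $z$. We claim that $Z'$ is a positive multiple of $Z$.

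- If $\operatorname{rank}Z\ge2$, write $Z'z=\lambda(z)Zz$ off the kernel. Comparing two vectors with independent images and their sum shows that $\lambda$ is constant. It is positive because the directions agree and $g'\ne0$.
- If $\operatorname{rank}Z=1$, both velocities are multiples of one vector. The coefficients are nonconstant affine functions of $u$ that never have opposite signs, so they are positively proportional.

Thus $P'=P^a$, and some trajectory violates (12). By approximation, we may take its input to be piecewise constant. Since $g\ne0$, we can perturb the input values successively so that each piece starts, and therefore remains, at nonzero velocity.

Use these inputs and arc lengths as the experiment. Its durations under $P$ and $P'$ differ by more than $2\Delta$. Both are at most $3H/4$, so neither run is cut off. They depend continuously on the plant. Hence the final reading of the better clock separates the two neighborhoods.

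Finally, $\mathcal P$ is compact in $C^1$. Fix $\varsigma>0$, and consider the pairs for which either distance exceeds its stated supremum by at least $\varsigma$. By Lemma 1 they form a compact set, and none is confusable. Finitely many experiments therefore separate all of them. Let $\varsigma\to0$. ■

### C. Bounds for General Plants

**Theorem 1.** *The minimax errors satisfy*

$$c\,\Delta/H\le E_V\le C\Delta,\qquad c\,(\Delta/H)^{1-1/s}\le E_\mu\le C\Delta^{1-1/s}.$$

*In particular, both are zero if either clock is exact.*

*Proof.* If $\Delta=0$, then (12) forces $a=0$, and Lemma 4 applies. Assume from now on that $\Delta>0$.

*Upper bounds.* Take a confusable pair. Along a trajectory with $u=0$, the function $t\mapsto\int_0^ta$ has bounded derivatives up to order $s+1$. Apply (6) and (12), with $k=s+1$ and $r=\Delta^{1/(s+1)}$. For each fixed compact $S\subset\operatorname{int}X$, this gives

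$$\|a\|_S\le C\varepsilon. \tag{13}$$

Splitting a trajectory into pieces gives $|A(t,x)|\le2\Delta(1+2t)$. By (7) and (8), $\|W\|_D\le C\Delta$. Since $\|W\|_s\le C$, inequality (6) with $k=s$ and $r=\Delta^{1/s}$ gives $\|\nabla W\|_\Omega\le C\Delta^{1-1/s}$. Now use (9), (13) and Lemma 4.

*Lower bounds.* The constant $a=\eta$ satisfies (10) and gives $W=\eta V_0$ on $\Omega$. This proves the value bound.

For the policy, choose a column $b$ of $g_0$ with $b(0)\ne0$. Since $F_0'(0)$ is invertible and $n\ge2$, the fields $F_0$ and $b$ are independent at some $\bar x\in\operatorname{int}\Omega$. The flow-box theorem gives a neighborhood $U\subset\Omega$ of $\bar x$ and a smooth function $y$ on $U$ with

$$y(\bar x)=0,\qquad L_{F_0}y=0,\qquad L_by\ne0.$$

Fix $t_0>0$ such that the $F_0$-trajectory from $\bar x$ stays in $U$ on $[0,t_0]$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ near $\bar x$, with compact support in the part of $U$ where $V_0$ exceeds its value at that trajectory's endpoint. Set

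$$a=\eta\,\chi\,\psi(y/r),\qquad r=K\eta^{1/s}.$$

Then (10) holds and $\|a\|_s\le CK^{-s}$. Thus $P_0^a\in\mathcal P$ for a large fixed $K$.

We claim that $M:=\|g_0^{\mathrm T}\nabla W\|_\Omega\ge c\eta^{1-1/s}$. Let $c_1$ be a small constant. If $M\ge c_1r$, the claim follows from $s\ge2$.

Otherwise, $\|F-F_0\|_\Omega\le Cc_1r$. Follow $\pm b$ from $\bar x$, for a time at most $Cr$, to a point $x'$ with $y(x')=2r$. For small $\eta$, the $F$-trajectories from $\bar x$ and $x'$ stay in $U$ until $t_0$. They never meet $\operatorname{supp}\chi$ afterwards, because $V_0$ decreases. Until $t_0$, the value of $y$ changes by at most $r/2$.

Hence $a=\eta\chi$ on the first trajectory and $a=0$ on the second. By (8) and $\kappa\ge Q$, we get $W(\bar x)\ge c\eta$ and $W(x')=0$. Therefore $M\ge c\eta/r$, which proves the claim.

Finally, (9) gives $\|\mu^a-\mu_0\|_\Omega\ge cM-C\eta$. Apply (11). ■

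### D. Long Experiments

A long experiment can expose a time scaling by letting the discrepancy accumulate. This fails if $a$ is a total derivative along every controlled trajectory.

**Theorem 2.** *Suppose that a smooth function $y$ satisfies $\nabla y^{\mathrm T}g_0=0$ on $X$, and that $L_{f_0}y$ and $\mu_0$ are both nonzero at some $\bar x\in\operatorname{int}\Omega$. Then, for every $H\ge1$,*

$$E_V\ge c\Delta,\qquad E_\mu\ge c\Delta^{s/(s+1)},\qquad E_J\ge c\Delta^{2s/(s+1)}.$$

*Proof.* Let $h$ be a smooth function of $y$ whose range on $X$ has length at most $\Delta$, and put $a=L_{f_0}h$. For every input and every duration,

$$\int_0^Ta(z)\,d\sigma=h(z(T))-h(z(0)). \tag{14}$$

Thus (10) holds for all $H$.

*Value.* Take $h=\Delta y/(2\|y\|_X)$, so that $P_0^a\in\mathcal P$ for small $\Delta$. For a fixed short time along the $F$-trajectory from $\bar x$, the product $a\kappa$ has constant sign and modulus at least $c\Delta$. By (8), $W$ changes by at least $c\Delta$ along it. Apply (11).

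*Policy.* Take

$$h=\frac\Delta2\sin(y/r),\qquad a=\frac\Delta{2r}\cos(y/r)\,L_{f_0}y,\qquad r=K\Delta^{1/(s+1)}.$$

Then $\|a\|_s\le CK^{-s-1}$, so $P_0^{\pm a}\in\mathcal P$ for a large fixed $K$. By (7), (8) and (14), $\|W\|_D\le C\Delta$.

Put $e=\mu_0(\bar x)$ and $b=g_0e$. Multiplying (9) by $e^{\mathrm T}R$ gives

$$(1+a)e^{\mathrm T}R(\mu_0-\mu^a)=\frac\Delta{2r}\cos(y/r)\,(L_{f_0}y)(e^{\mathrm T}R\mu_0)+\tfrac12L_bW.$$

Choose a closed ball $U\subset\operatorname{int}\Omega$ about $\bar x$ on which $(L_{f_0}y)(e^{\mathrm T}R\mu_0)$ does not vanish. Choose a smaller ball $U'$ and $\sigma_0>0$ such that the flow $\beta_\sigma$ of $b$ maps $U'$ into $U$ for $0\le\sigma\le\sigma_0$.

Along this flow, $y$ is constant and $L_bW$ integrates to at most $C\Delta$ in modulus. Hence, for $x\in U'$,

$$\int_0^{\sigma_0}|\mu_0-\mu^a|(\beta_\sigma x)\,d\sigma\ge c\varepsilon\,|\cos(y(x)/r)|-C\Delta.$$

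Since $\nabla y\ne0$ on $U$, we have $\int_{U'}|\cos(y/r)|\ge c$ for small $r$. Integrating over $U'$ and using $\Delta=o(\varepsilon)$ gives

$$\int_U|\mu_0-\mu^a|\,dx\ge c\varepsilon. \tag{15}$$

The policy bound follows from (11).

*Cost.* By Lemma 3, both $P_0^a$ and $P_0^{-a}$ can imitate $P_0$. The learner then returns the same $\hat\mu$ for both. Write their costs as $J_+$ and $J_-$. Changing time in (2) shows that $J_++J_-=2J_{P_0}$ for every policy, so $\mu_0$ minimizes this sum.

The two excess costs of $\hat\mu$ therefore sum to at least $J_+(x,\mu_0)-V^a(x)$. By (4), this equals

$$\int_0^\infty\big((1+a)|\mu_0-\mu^a|_R^2\big)(\varphi^0_tx)\,dt,$$

where $\varphi^0$ is the flow of $F_0$. For small $t$, $U\subset\varphi_t^0(\Omega)$. Integration over $\Omega$ thus gives at least $c\int_U|\mu_0-\mu^a|^2$. By (15) and the Cauchy-Schwarz inequality, this is at least $c\varepsilon^2$. ■

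*Remark 1.* The clocks in this proof are smooth and identical. Their offset is $h(x(0))-h(x(t))$, and their rate tends to $1$ as $\Delta\to0$. Synchronizing the sensors with the actuators therefore does not remove the floor. □

To obtain upper bounds for long experiments, we use closed trajectories. For a confusable pair, repeat a closed trajectory of $P$ in $\operatorname{int}X$, of duration $T$, a total of $N$ times. Splitting it and applying (12) gives $N|\oint a\,dt|\le2\Delta(1+2NT/H)$. Letting $N\to\infty$,

$$\Big|\oint a\,dt\Big|\le4\eta T. \tag{16}$$

**Theorem 3.** *If the columns of $g_0$ and their iterated Lie brackets span $\mathbb R^n$ throughout $\operatorname{int}X$, then*

$$E_V\asymp\Delta/H,\qquad E_\mu\asymp(\Delta/H)^{1-1/s}.$$

*Proof.* We use the normal form of the Chow-Rashevskii theorem (see [16]). Any two points of $\operatorname{int}X$ are joined there by successive flows of the signed columns of $g_0$, with an endpoint map that is a submersion in the durations.

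By the implicit function theorem and compactness of $D\times D$, all pairs in $D$ remain joined, in uniformly bounded time, after small $C^1$ perturbations of these fields. Apply this to the fields $\pm ge_j+\tau f$. They are the velocities of $P$ under $u=\pm e_j/\tau$, multiplied by $\tau$. Letting $\tau\to0$ shows that every $P\in\mathcal P$ joins any two points of $D$ in arbitrarily short time.

For a confusable pair, follow $F$ from $x\in D$ for time $t$ and return arbitrarily fast. By (16), $|A(t,x)|\le4\eta t$. Hence $\|a\|_D\le4\eta$, and (8) gives $\|W\|_D\le C\eta$. The upper bounds follow from (6) with $r=\eta^{1/s}$, identity (9) and Lemma 4. Theorem 1 gives the lower bounds. ■

## IV. Examples

### A. Manipulators

Let $x=(q,v)\in\mathbb R^m\times\mathbb R^m$, and let $P_0$ be

$$\dot q=v,\qquad\dot v=\alpha(x)+\Gamma(x)u, \tag{17}$$

with $\Gamma$ invertible on $X$. This covers fully actuated manipulators with smooth friction, the type simulated in [1]. Take $X=B\times B$, where $B$ is the closed ball of radius $\nu$ about the origin, and suppose that $D\subset\frac12X$.

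The plants in $\mathcal P$ need not have the form (17), but they retain the following property.

**Lemma 5.** *Every $P\in\mathcal P$ joins any two distinct points $x,x'\in D$ in time $T=4|x-x'|/\nu$, with a bounded input and within $\frac34X$.*

*Proof.* The lower block of $g$ is invertible, so any Lipschitz velocity profile can be imposed. The position then obeys

$$\dot q=v+p(x)+N(x)\dot v,$$

where $p$ and $N$ are $O(\rho)$ in $C^1$.

Write $x=(q,v)$ and $x'=(q',v')$, and put $\bar z=(q'-q)/T$. Then $T<6$ and $|\bar z|\le\nu/4$. For $|z-\bar z|\le\nu/100$, ramp the velocity linearly from $v$ to $z$ in time $\rho T$. Hold it at $z$, and ramp it to $v'$ during the last $\rho T$.

Let $\Phi(q;v,z)$ be the result of solving $dq=N\,dv$ along the segment from $v$ to $z$. The function $\Phi-q$ is $O(\rho)$ and has Lipschitz constant $O(\rho)$ in all its arguments. Reversing the segment gives $\Phi(\Phi(q;v,z);z,v)=q$.

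By Gronwall's inequality, each ramp acts as $\Phi$ up to $O(\rho T)$. The hold adds $Tz+O(\rho T)$. Since $|v-v'|\le\nu T/4$, the final position is

$$q(T)=\Phi\big(\Phi(q;v,z)+Tz;\,z,v'\big)+O(\rho T)=q+Tz+O(\rho T).$$

The position stays within $6\nu/100+O(\rho)$ of the segment $[q,q']$, and the velocity stays in $\frac12B$. So the state stays in $\frac34X$.

The continuous map $z\mapsto z-(q(T)-q')/T=\bar z+O(\rho)$ sends the chosen ball into itself. Brouwer's theorem gives a fixed point, at which $q(T)=q'$. ■

**Theorem 4.** *For the nominal plant (17), on the workspace above,*

$$E_V\asymp\Delta,\qquad E_\mu\asymp(\Delta/H)^{1-1/s}+\Delta^{1-1/(s+1)}.$$

*Proof.* For the lower bounds, take $y=q_1$, so that $L_{f_0}y=v_1$. The policy $\mu_0$ cannot vanish throughout $\operatorname{int}\Omega$. Otherwise $\partial V_0/\partial v=0$ there, contradicting positive definiteness. It is therefore nonzero at an interior point with $v_1\ne0$. Theorems 1 and 2 now give the lower bounds, and Theorem 1 gives $E_V\le C\Delta$.

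For the policy upper bound, take a confusable pair, points $x,x'\in D$, and $t>0$. Use Lemma 5 to form two closed trajectories:

- The first follows $F$ from $x$ to $\varphi_tx$ and then returns to $x$.
- The second goes from $x$ to $x'$, follows $F$ to $\varphi_tx'$, goes to $\varphi_tx$, and uses the same return path.

Both last at most $C(1+t)$. By (7), the two extra links last at most $C|x-x'|$. By (13), $|a|\le C\varepsilon$ on them. Applying (16) to both loops and subtracting gives

$$|A(t,x)-A(t,x')|\le C\eta(1+t)+C\varepsilon|x-x'|.$$

From (8) and integration by parts,

$$\begin{aligned}W(x)-W(x')={}&\int_0^\infty a(\varphi_tx')\big[\kappa(\varphi_tx)-\kappa(\varphi_tx')\big]dt\\&-\int_0^\infty\big[A(t,x)-A(t,x')\big]\frac d{dt}\kappa(\varphi_tx)\,dt.\end{aligned}$$

Thus $|W(x)-W(x')|\le C(\varepsilon|x-x'|+\eta)$, by (7) and (13). Inequality (6), with $k=s$ and $r=\eta^{1/s}$, gives

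$$\|\nabla W\|_\Omega\le C\big(\varepsilon+\eta^{1-1/s}\big).$$

Conclude with (9), (13) and Lemma 4. ■

*Remark 2.* The two terms balance at $H\asymp\Delta^{-1/(s^2-1)}$. Longer experiments improve only the constant. With unrestricted duration, the largest clock error compatible with a small policy error $\epsilon$ has order $\epsilon^{1+1/s}$. □

*Remark 3.* As in [1], every component of the dynamics is treated as unknown. This matters, since the scaled plant has $\dot q=v/(1+a)$. A learner who knows that $\dot q=v$ holds exactly for the measured variables can use that relation as a clock. □

### B. Integrator Chains

The floor can be higher for plants of higher relative degree. Let $n\ge4$, and take the nominal problem

$$\dot x_k=x_{k+1}\ (k<n),\qquad\dot x_n=u,\qquad R=1,\qquad Q=\sum_{k=0}^{n-1}\binom nkx_{k+1}^2. \tag{18}$$

Its Euler-Lagrange equation has characteristic polynomial $(1-\lambda^2)^n$. The optimal closed loop is therefore $(d/dt+1)^nx_1=0$.

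**Theorem 5.** *For (18) and every $H\ge1$,*

$$E_\mu\ge c\,\Delta^{1-1/(s+1/(n-2))}.$$

*Hence no exponent larger than $1-1/s$ holds in the upper bound of Theorem 1 for all nominal plants, even with arbitrarily long experiments.*

*Proof.* Put $d=n-2$ and $y_k=x_k+x_{k+1}$, so that $L_{f_0}y_k=y_{k+1}$ for $k\le d$. Fix $\bar x=\bar x_1(1,-1,1,\dots)\in\operatorname{int}\Omega$ with $\bar x_1>0$. Let $0\le\chi\le1$ be a nonzero smooth function supported in $(\bar x_1/4,\bar x_1/2)$. Define

$$Y_k=\frac{y_k}{r^{d+1-k}},\qquad h=\Delta\,\chi(x_1)\prod_{k=1}^d\psi(Y_k),\qquad r=K\Delta^{1/(1+ds)},$$

and $a=L_{f_0}h$. The function $h$ does not depend on $x_n$, so (14) and (10) hold.

We have $L_{f_0}Y_k=Y_{k+1}/r$ for $k\le d$, and $Y_1,\dots,Y_{d+1}$ are bounded on $X\cap\operatorname{supp}h$. Thus $|a|\le C\Delta/r$. Each further derivative costs at most a factor $Cr^{-d}$, so $\|a\|_s\le C\Delta r^{-1-ds}$. Hence $P_0^a\in\mathcal P$ for a large fixed $K$.

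We claim that $M:=\|\partial W/\partial x_n\|_\Omega\ge c\Delta/r^d$. Let $c_1$ be a small constant. If $M\ge c_1r^d$, the claim follows from $\Delta\le r^{2d}$.

Otherwise, because $F_0$ is linear and Hurwitz, each $F$-trajectory from $\Omega$ stays within $r^d/4$ of the corresponding $F_0$-trajectory. The $F_0$-trajectory from $\bar x+\lambda e_n$ has

$$x_1(t)=\bar x_1e^{-t}+\lambda\frac{t^{n-1}e^{-t}}{(n-1)!},\qquad y_1(t)=\lambda\frac{t^de^{-t}}{d!}.$$

Compare $\lambda=0$ with $\lambda=\Lambda r^d$, where $\Lambda$ is fixed so that $\Lambda t^de^{-t}/d!\ge2$ on $[\frac12,2]$. For small $r$, both $F$-trajectories have $\chi(x_1)=0$ outside this time interval. In particular, $A(t,x)=h(\varphi_tx)$ on both.

On the first trajectory, $|Y_k|\le\frac12$ for $k\le d$, so $h=\Delta\chi(x_1)$. Along the nominal ray, $\dot\kappa_0=-2\kappa_0$. Lemma 2 then gives $\frac d{dt}\kappa(\varphi_t\bar x)\le-c$ almost everywhere on $[\frac12,2]$. By (8), $W(\bar x)\ge c\Delta$.

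On the second trajectory, $Y_1>1$ on $[\frac12,2]$, so $h$ vanishes throughout. Hence $W(\bar x+\Lambda r^de_n)=0$, which proves the claim.

Since $d\ge2$, identity (9) gives

$$\|\mu^a-\mu_0\|_\Omega\ge c\Delta/r^d-C\Delta/r\ge c\Delta^{1-d/(1+ds)}.$$

Apply (11). The last statement follows by taking $n$ large. ■

## V. Conclusion

For designed experiments and order-preserving clocks, the attainable accuracy is governed by the better clock's deviation from physical time. Long experiments remove its effect near bracket-generating plants. Near manipulators they leave a policy error of exact order $\Delta^{s/(s+1)}$.

The upper bounds are information-theoretic. They allow resets and large inputs, and do not bound the number of experiments. It remains open whether a practical policy iteration attains them, and whether the exponent in Theorem 5 is sharp for each $n$.
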